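# Large learning rates remove the frequency bias of Fourier Features networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, a Fourier Features network learns each frequency at a rate proportional to the density from which its frequencies were drawn. We prove that a large learning rate removes this dependence. We consider a two-layer network of polynomial width on Gaussian inputs, trained by gradient descent far above the stability threshold, with a norm constraint on the output layer and vanishing label noise. The instability pushes the frequencies apart. For every bounded initial density with exponential tails, they fill a growing ball uniformly, and the network becomes stable when this ball reaches an explicit volume proportional to the learning rate. All but a small fraction of the frequencies in the ball are then learned at nearly the same rate. As a consequence, broadband targets of bandwidth $R$ are learned in polynomially many steps, whereas gradient flow from the same initialization can need time $e^{cR^2}$.

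## 1 Introduction

The speed at which a Neural Network (NN) fits the fine details of a signal is usually attributed to its architecture and its initialization. We study a model in which the optimizer overrides the initialization, and in which the outcome can be computed.

**Frequency bias.** NNs tend to fit low frequencies first [1, 2]. Fourier Features (FF) counter this with a first layer of sines and cosines whose frequencies are drawn from a density $\rho_w$ [3]. Molina, Petrache, Sahli Costabal and Courdurier [4] derived a damped heat equation for the error of such a network in the Neural Tangent Kernel (NTK) regime [5]. For small output weights, it says that frequency $\xi$ is learned at rate $\rho_w(\xi)$. They concluded that a flat $\rho_w$ removes the bias, and asked whether other training mechanisms can overcome it.

**Large learning rates.** The NTK description requires a learning rate $\eta<2/\lambda$, where $\lambda$ is the top eigenvalue of the kernel. Above this threshold the iterates oscillate and $\lambda$ decreases. This is seen in the catapult phase [6] and at the edge of stability [7].

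**Related work.** Follow-ups to [4] shape the bias through the initialization [8] or the activation [9], within the NTK regime. Catapults have been analyzed in linear networks and quadratic models [6, 10]. Arora, Li and Panigrahi [11] and Damian, Nichani and Lee [12] showed that oscillation along the top eigenvector produces a drift that lowers the top eigenvalue. This is the mechanism we use. Their results assume a simple top eigenvalue, and do not determine where the drift takes a given network. The central flows of [13] allow multiple eigenvalues, but are derived heuristically. We need no spectral gap, and we follow the drift while $\lambda$ falls by an unbounded factor. To our knowledge, the resulting distribution of features had not been identified for a wide nonlinear network. Our limit shape resembles those of the divisible sandpile [14] and of congested transport [15]. Two tools are borrowed: entropy estimates for nonlocal diffusion [16], and the transport method for sharp inequalities [17].

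### Main contributions

- We prove that large-step training makes the frequencies uniform on a ball, and we give its radius at every step (Theorem 3.1). This holds in every dimension, at polynomial width.
- We show that the frequency learning rate approaches the constant $2^{1-d/2}$ on the final ball, in mean square, independently of $\rho_w$ and of the target.
- We deduce an exponential separation between this training and gradient flow (Theorem 4.1 and Proposition 4.2).

## 2 Problem setup

Let $p$ be the standard Gaussian measure on $\mathbb R^d$, and let $\langle u,v\rangle=\int\bar uv\,dp$, with norm $\|\cdot\|$. Given a real target $\tilde f$, the network and its loss are
$$f(x,\Theta)=\frac1{\sqrt m}\sum_{j=1}^m\big(a_j\cos(w_j\cdot x)+b_j\sin(w_j\cdot x)\big),\qquad \mathcal L(\Theta)=\tfrac12\|f-\tilde f\|^2 .$$
Up to constant factors, this is the architecture and scaling of [4]. All the parameters $\Theta=(a,b,w)$ are trained by
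$$\Theta_{n+1}=\Pi\Big(\Theta_n-\eta\,\nabla_\Theta\big[\mathcal L-s\,\Xi_n(f)\big](\Theta_n)\Big).\tag{1}$$
The map $\Pi$ projects $(a,b)$ onto the Euclidean ball of radius $m^\alpha$ and leaves $w$ unchanged. The $\Xi_n$ are white noises, independent of each other and of the initialization. That is, $\Xi_n$ is linear and $\Xi_n(v)\sim\mathcal N(0,\|v\|^2)$ for real $v$. They represent label noise of level $s$.

### 2.1 Assumptions

**(i)** Initially $a=b=0$, and the $w_j$ are i.i.d. with a bounded even density $\rho_w$ that has a finite exponential moment.

**(ii)** We have $0<\alpha<1/3$ and $\zeta\le s\le1$, where $\zeta:=m^{-\min(\alpha,\,1-3\alpha)/20}$.

The normal and uniform densities of [4] satisfy (i). Assumption (ii) allows the noise to vanish as $m\to\infty$.

### 2.2 Frequency learning rate

Write $e_w(x)=e^{iw\cdot x}$. At step $n$, the distribution of the frequencies and the tangent kernel of the output layer are
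$$\rho_n=\frac1{2m}\sum_{j=1}^m(\delta_{w_j}+\delta_{-w_j}),\qquad \mathcal K_nv=\int\langle e_w,v\rangle\,e_w\,d\rho_n(w).$$
A gradient step on the output layer multiplies the error by $I-\eta\mathcal K_n$. The rate at which one step corrects an error of frequency $\xi$ is therefore
$$\kappa_n(\xi):=\eta\langle e_\xi,\mathcal K_ne_\xi\rangle=\eta\int e^{-|\xi-w|^2}d\rho_n(w).$$
This is the rate of [4], measured per step and smoothed at the resolution of the data.

Let $\lambda_n=\|\mathcal K_n\|$. We run (1) until it reaches the edge of stability, at step
$$n_*:=\min\{n:\ \eta\lambda_n\le2+1/\log m\}.$$

## 3 Dynamics of the frequency distribution

Let $\mathcal U(B_r)$ be the uniform distribution on the centered ball of radius $r$, and let $W_2$ be the quadratic Wasserstein distance. Define $R$ and $t_n$ by
$$|B_R|=\frac{(2\pi)^{d/2}}2\,\eta,\qquad t_n=\frac{(d+2)\,\eta}m\sum_{k<n}\|f(\cdot,\Theta_k)\|^2.\tag{2}$$

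**Theorem 3.1** (proved in Appendix C). *There is $C_0=C_0(d,\alpha)$ with the following property. Under the assumptions of Section 2.1, for all $A,\delta>0$ there is $\eta_0$ such that, if $\eta\ge\eta_0$, $m\ge\eta^{C_0}$ and $\|\tilde f\|\le A$, then with probability at least $1-1/m$:*

1. *$n_*\le R^2m^{1-2\alpha}$ and $|\sqrt{t_{n_*}}-R|\le\delta R$;*
2. *$W_2\big(\rho_n,\mathcal U(B_{\sqrt{t_n}})\big)\le\delta R$ for every $n\le n_*$;*
3. *the final frequency learning rate is flat:*
$$\frac1{|B_R|}\int_{\mathbb R^d}\big|\kappa_{n_*}(\xi)-2^{1-d/2}\,\mathbf 1_{B_R}(\xi)\big|^2d\xi\le\delta .$$

Stability alone gives only an upper bound on the local density of frequencies. It would also be satisfied by frequencies scattered far apart, with almost no target learnable. The theorem shows that training spreads the frequencies, to leading order, by the least amount that stability allows.

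## 4 Consequences for the frequency bias

We call a real target *$A$-broadband* if $\tilde f=\int e_k\,d\tau(k)$, where the complex measure $\tau$ is supported in $\overline{B_R}$ and has total variation at most $AR^{-d/2}$ on each unit ball. An example is a sum of tones at the integer frequencies with $R/2\le|k|\le R$, with amplitudes $R^{-d/2}$ and arbitrary phases. Its norm is of order one.

**Theorem 4.1** (proved in Appendix D). *In the setting of Theorem 3.1, let $\tilde f$ be $A$-broadband. After step $n_*$, run $\lceil1/\zeta\rceil$ steps of plain gradient descent on $\mathcal L$ with learning rate $\eta/2$. If $\eta_0$ is large enough, the final loss is at most $\delta$ with probability at least $1-1/m$.*

For $m=\lceil\eta^{C_0}\rceil$, the width, the number of steps and the sum of the step sizes are all polynomial in $R$. Gradient flow behaves very differently, even with both layers trained.

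**Proposition 4.2** (proved in Appendix D). *Let $\tilde f$ be $A$-broadband with $\tau$ supported in $\{|k|\ge R/2\}$. Start $\dot\Theta=-\nabla\mathcal L$ from $a=b=0$ and $|w_j|\le R/8$. If $R$ is large in terms of $A$ and $d$, the loss decreases by at most $e^{-R^2/40}$ up to time $e^{R^2/40}$.*

At polynomial width, assumption (i) gives $|w_j|\le R/8$ for all $j$ with probability tending to one.

### 4.1 Qualitative analysis of the frequency dynamics

#### 4.1.1 The role of the learning rate $\eta$

While $\eta\lambda_n>2$, the output weights change sign at every step. The frequencies then move down the gradient of the power spectrum of this oscillation (Lemma A.2). The power spectrum is concentrated where the frequencies are densest, so it acts as a pressure. The expansion continues until the density has fallen to the largest value that is stable for the given $\eta$.

Thus $\eta$ sets the bandwidth, $R\propto\eta^{1/d}$, while the final rate per step does not depend on $R$. The cost is a large transient loss. By (2), the squared radius is proportional to the accumulated energy of the oscillation.

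#### 4.1.2 The role of the distribution $\rho_w$

The density $\rho_w$ enters only through $\eta_0$. Some regularity is needed, because neurons that start at the same point never separate. We use the boundedness of $\rho_w$ in an entropy estimate, which shows that the pressure is smooth most of the time (Lemma B.2). A sharp transport inequality then forces the shape of a ball (Lemma B.3).

## 5 Conclusions and future work

We have shown that projected gradient descent with a large learning rate produces the flat frequency distribution that [4] proposed as an initialization. For this model, the frequency bias of the initial kernel can therefore be removed by training.

The result has limits. It concerns Gaussian inputs and the population loss, and the exponent $C_0$ is large. Flatness holds in mean square, so a target concentrated on a small exceptional set of frequencies is not covered by Theorem 4.1. The proof uses the projection to bound the oscillation and the noise to excite it. Whether a learning rate warmup can replace the projection remains open.

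## References

[1] N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.

[2] R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.

[3] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.

[4] J. Molina, M. Petrache, F. Sahli Costabal, M. Courdurier. Understanding the dynamics of the frequency bias in neural networks. arXiv:2405.14957.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[6] A. Lewkowycz et al. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.

[7] J. Cohen et al. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[8] J. Molina et al. Operator-informed initialization for Fourier features physics-informed neural networks. arXiv:2610.03378.

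[9] J. Molina, F. Sahli Costabal. Infinite Fourier features: a harmonic generalization of Fourier feature networks. arXiv:2612.04189.

[10] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

[11] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.

[12] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[13] J. Cohen et al. Understanding optimization in deep learning with central flows. ICLR, 2025.

[14] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30, 2009.

[15] B. Maury, A. Roudneff-Chupin, F. Santambrogio. A macroscopic crowd motion model of gradient flow type. Math. Models Methods Appl. Sci. 20, 2010.

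[16] P.-L. Lions, S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. C. R. Acad. Sci. Paris 332, 2001.

[17] D. Cordero-Erausquin, B. Nazaret, C. Villani. A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. Adv. Math. 182, 2004.

[18] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44, 1991.

[19] R. J. McCann. A convexity principle for interacting gases. Adv. Math. 128, 1997.

## A Derivation of the transport of the frequencies

**Conventions.** Set
$$\varepsilon=m^{\alpha-1/2},\quad\beta=\frac1{\log m},\quad N=\lfloor R^2\varepsilon^{-2}\rfloor,\quad\bar n=\min(n_*,N),\quad\ell=\lceil\zeta^{-2}\rceil,\quad n_0=\ell^5+1 .$$
The definition of $\zeta$ gives
$$m^{-1/2}\le\zeta^{20}\varepsilon,\qquad\varepsilon^3\le\zeta^{20}m^{-1/2},\qquad\varepsilon\le\zeta^{20}.$$
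We use three symbols whose values may change from line to line:

- $C$ is a constant depending on $d,\alpha,A,\rho_w$;
- $P$ is a bound of the form $C(\eta\log m)^k$, with $k$ depending only on $d$;
- $\omega$ is a quantity of absolute value at most $P\zeta^{1/2}$.

We choose $C_0$ so large that each of the finitely many bounds $P\zeta^{1/2}$ below tends to zero as $\eta\to\infty$, uniformly in $m\ge\eta^{C_0}$. Note that $N\varepsilon^2\le P$, so $N$ errors of size $\omega\varepsilon^2$ add up to $\omega$. An event is *likely* if its probability is $1-O(m^{-2})$. We work on the intersection of the likely events below.

**Complex notation.** Put $c_j=a_j-ib_j$, $c_{-j}=\bar c_j$ and $w_{-j}=-w_j$. Let $\mathbb E_j$ be the average over these $2m$ indices, and give vectors the norm $\|c\|^2=\mathbb E_j|c_j|^2$. Define
$$\Phi c=\mathbb E_j\,c_je_{w_j},\qquad\hat v(w)=\langle e_w,v\rangle,\qquad K(w)=e^{-|w|^2/2},\qquad K_{ij}=K(w_i-w_j).$$
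Then $\mathcal K=\Phi\Phi^*$, the operator $G=\Phi^*\Phi$ has kernel $K_{ij}$, and $\|G\|=\lambda\le1$. Also $\|\hat v\|_{C^k}\le C\|v\|$ for each fixed $k$.

Let $u_n=\Phi_nc_n=f(\cdot,\Theta_n)/\sqrt m$ and $\hat\Xi_n(w)=\Xi_n(\bar e_w)$. For each neuron, (1) reads
$$c_{n+1}=\frac{c_n-\eta U_n(w_n)}{r_n},\qquad w_{n+1}=w_n-\eta\operatorname{Re}\big(\bar c_n\nabla U_n(w_n)\big),\tag{3}$$
where
$$U_n=\hat u_n-m^{-1/2}\big(\hat{\tilde f}+s\hat\Xi_n\big),\qquad r_n=\max\big(1,\ \|c_n-\eta U_n(w_n)\|/\varepsilon\big).$$
In particular $\|u_n\|\le\|c_n\|\le\varepsilon$.

**First bounds.** It is likely that all initial frequencies lie in $B_{\log^2m}$. We condition on this, so they are i.i.d. with a truncated density $\tilde\rho_0\le2\rho_w$. By Hoeffding's inequality, $\|w_0\|\le C$ is likely.

Each derivative of $\hat\Xi_n$ is Gaussian, with variance bounded uniformly in $w$. By Sobolev embedding on unit balls and a union bound, it is likely that $\|\hat\Xi_n\|_{C^2(B_{2m})}\le\log m$ for all $n\le N$. Since $\|e_w-e_{w'}\|\le|w-w'|$, induction gives
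$$\|U_n-\hat u_n\|_{C^2}\le Pm^{-1/2},\qquad\|w_{n+1}-w_n\|+\|\Phi_{n+1}-\Phi_n\|+\|G_{n+1}-G_n\|\le P\varepsilon^2.\tag{4}$$
Indeed, under these bounds no frequency moves farther than $P\sqrt m$ in $N$ steps, so all stay in $B_m$. We may therefore cut $\hat\Xi_n$ off smoothly outside $B_m$, and (4) holds on all of $\mathbb R^d$. It also gives $1\le r_n\le2\eta$.

**Lemma A.1** (alignment without a spectral gap). *Let $\mu_n=\eta\lambda_n-1$. It is likely that, for $n_0\le n<\bar n$,*
$$|r_n-\mu_n|\le2\zeta,\qquad\|c_n\|=\varepsilon,\qquad\|(\lambda_n-G_n)c_n\|\le\omega\varepsilon .$$

*Proof.* For $n<\bar n$ we have $\mu_n>1+\beta$, and $S_n=I-\eta G_n$ has spectrum in $[-\mu_n,1]$. By (4),
$$\|r_nc_{n+1}-S_nc_n\|\le P\zeta^{20}\varepsilon,\tag{5}$$
so $r_n\le\mu_n+\zeta$. If $r_n>1$, then $\|c_{n+1}\|=\varepsilon$. Pairing (5) with $c_{n+1}$ and using the symmetry of $S_n$ gives
$$r_n\varepsilon^2\le\varepsilon\|S_{n+1}c_{n+1}\|+P\zeta^{20}\varepsilon^2\le(r_{n+1}+P\zeta^{20})\varepsilon^2 .$$
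Hence $r_{n+1}\ge r_n-P\zeta^{20}$, which also holds trivially if $r_n=1$.

Suppose that $r_n<\mu_n-2\zeta$ for some $n\in[\ell^5,\bar n)$. Then $r_l\le\mu_k-\zeta$ for all $k,l\in[n-\ell^5,n]$, and $r$ has total variation at most $P$ on this interval. Divide the interval into $\ell^4$ blocks of length $\ell$. On at least half of them, $r$ varies by at most $P\ell^{-4}$.

Let $[k,k+\ell)$ be such a block. Let $v$ be the positive unit Perron eigenvector of $G_k$, and put $z_l=\langle v,c_l\rangle$. Since $v$ is even in $j$, the function $\Phi_kv$ is real. On the block,
$$r_lz_{l+1}=-\mu_kz_l+h_l+O(P\ell\varepsilon^3),\qquad h_l=\eta m^{-1/2}\big(\langle\Phi_kv,\tilde f\rangle+s\,\Xi_l(\Phi_kv)\big),$$
with $|h_l|\le Pm^{-1/2}$. Solve this recursion backwards from $z_{k+\ell}$. Each factor $r_l/\mu_k$ is at most $1-\zeta/\eta$, so $z_{k+\ell}$ contributes at most $m^{-10}$. Replacing each $r_l$ by $r_k$ costs at most $P\ell^{-2}m^{-1/2}$, and the remainders add up to $P\ell^2\varepsilon^3$. Thus
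$$\Big|z_k-\frac1{\mu_k}\sum_{i=0}^{\ell-1}\Big(-\frac{r_k}{\mu_k}\Big)^ih_{k+i}\Big|\le\zeta^3m^{-1/2}.\tag{6}$$

Now fix any $k$, and condition on the initialization and on $\Xi_0,\dots,\Xi_k$. If $k<n_*$, the expression in (6) is Gaussian. The term $i=1$ shows that its standard deviation is at least $\zeta m^{-1/2}/P$. So (6) has conditional probability at most $1/16$. For fixed $n$, it holds on half of the blocks with probability at most $2^{\ell^4}16^{-\ell^4/2}=2^{-\ell^4}$. A union bound shows that $r_n\ge\mu_n-2\zeta$ for all $n\in[\ell^5,\bar n)$ is likely.

On this event $r_n\ge1+\beta/2$, so $\|c_n\|=\varepsilon$ for $n\ge n_0$. By (5), $\|S_nc_n\|\ge(\mu_n-3\zeta)\varepsilon$. Since $\mu_n^2-S_n^2\succeq\beta\eta(\lambda_n-G_n)$, we get $\langle c_n,(\lambda_n-G_n)c_n\rangle\le P\zeta\varepsilon^2$. The last claim follows because $0\preceq\lambda_n-G_n\preceq I$. ∎

Together with (4) and (5), the lemma gives, for $n_0\le n<\bar n$,
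$$r_n\ge1+\tfrac\beta2,\qquad\|u_n\|^2=(\lambda_n+\omega)\varepsilon^2,\qquad\|(\lambda_n-\mathcal K_n)u_n\|+\|u_{n+1}+u_n\|\le\omega\varepsilon.\tag{7}$$

**Lemma A.2** (the pressure). *For $n<\bar n$ there are diffeomorphisms $T_n$ of $\mathbb R^d$ that send each frequency at step $n$ to its position at step $n+1$. They satisfy $\|T_n-\mathrm{id}\|_{C^1}\le\zeta^{28}$ and, for $n\ge2n_0$,*
$$\Big\|T_n-\mathrm{id}+\frac\eta{2\lambda_n}\nabla|\hat u_n|^2\Big\|_{C^1}\le\omega\varepsilon^2.\tag{8}$$
*In particular, every frequency stays in $B_P$ up to step $\bar n$.*

*Proof.* Define $\psi_0=0$ and
$$T_n=\mathrm{id}-\eta\operatorname{Re}(\bar\psi_n\nabla U_n),\qquad\psi_{n+1}\circ T_n=r_n^{-1}(\psi_n-\eta U_n).$$
By (3), each neuron satisfies $c_n=\psi_n(w_n)$ and $w_{n+1}=T_n(w_n)$. As long as $\|\psi_n\|_{C^1}\le\zeta^{-11}\varepsilon$, we have $\|T_n-\mathrm{id}\|_{C^1}\le\zeta^{28}$. Then $T_n$ is invertible, and
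$$\|\psi_{n+1}\|_{C^1}\le(1+2\zeta^{28})\,r_n^{-1}\big(\|\psi_n\|_{C^1}+P\varepsilon\big).$$
For $n\ge n_0$ the prefactor is at most $1-\beta/4$. Hence $\|\psi_n\|_{C^1}\le Pn_0\varepsilon\le\zeta^{-11}\varepsilon$ throughout.

Let $q_n=\psi_n-\hat u_n/\lambda_n$. For $n\ge n_0$, Lemma A.1 and (7) give, up to errors $\omega\varepsilon$ in $C^1$,
$$r_n^{-1}\Big(\frac{\hat u_n}{\lambda_n}-\eta U_n\Big)\approx-\frac{\mu_n}{r_n}\frac{\hat u_n}{\lambda_n}\approx\frac{\hat u_{n+1}\circ T_n}{\lambda_{n+1}} .$$
Therefore $\|q_{n+1}\|_{C^1}\le(1-\beta/4)\|q_n\|_{C^1}+\omega\varepsilon$. It follows that $\|q_n\|_{C^1}\le\omega\varepsilon$ for $n\ge2n_0$. Substituting in the definition of $T_n$ gives (8). ∎

Let $\tilde\rho_n$ be the image of the density $\tilde\rho_0$ under $T_{n-1}\circ\dots\circ T_0$. These maps depend on the sampled frequencies, so comparing $\tilde\rho_n$ with $\rho_n$ requires a uniform law of large numbers.

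**Lemma A.3.** *It is likely that, for all $n\le\bar n$, we have $\int\varphi\,d(\rho_n-\tilde\rho_n)=\omega$ for $\varphi=|w|^2$ and for $\varphi=\varepsilon^{-2}\Delta|\hat u_n|^2$.*

*Proof.* Condition on the noise. Call *history* any sequence $(u_k,r_k)_{k\le N}$ with $\|u_k\|\le\varepsilon$ and $1\le r_k\le2\eta$, such that $r_k\ge1+\beta/2$ for $k\ge n_0$. The actual sequence, stopped at $\bar n$, extends to a history.

Through (3), a history determines the trajectory of a single neuron started at $(0,w)$ with $|w|\le\log^2m$. This trajectory has $|c_k|\le Pn_0\varepsilon$ for all $k$, and $|c_k|\le P\varepsilon$ for $k\ge2n_0$. It therefore stays in a ball $B_L$ with $L\le P$.

Suppose two histories satisfy $\|\hat u_k-\hat u_k'\|_{C^2(B_L)}+|r_k-r_k'|\le\iota$ for all $k$. Then $x_k=|c_k-c_k'|$ and $y_k=|w_k-w_k'|$ obey
$$x_{k+1}\le r_k^{-1}x_k+P\varepsilon y_k+P\iota,\qquad y_{k+1}\le(1+P\varepsilon|c_k|)y_k+P\varepsilon x_k+P\iota .$$
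Apart from the terms in $\iota$, the sum $x_k+y_k$ grows by a factor at most $(1+P\varepsilon)^{2n_0}\le2$ during the first $2n_0$ steps. Afterwards $y_k+(4P/\beta)\varepsilon x_k$ grows by a factor at most $1+P\varepsilon^2$ per step. Hence $y_k\le e^P\iota$ for $k\le N$. So for some $\iota\ge e^{-P}$, both values $\varphi(w_n)$ change by at most $\zeta$.

The normalized Hermite polynomial of multi-degree $k$ has transform $K(w)(-iw)^k/\sqrt{k!}$. Truncating Hermite series at degree $P$ therefore gives accuracy $\iota/10$ in $C^2(B_L)$. It follows that the histories have an $\iota$-net with at most $e^{PN}$ elements.

For a fixed history, $\int\varphi\,d\rho_n$ is an average of $m$ i.i.d. variables bounded by $P$, with mean $\int\varphi\,d\tilde\rho_n$. It deviates from this mean by $\zeta$ with probability at most $2e^{-m\zeta^2/P}$. Since $N\le P\zeta^{40}m$, a union bound over the net and over $n$ concludes the proof. ∎

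## B Second moment, entropy and transport

Let $\gamma(z)=\pi^{-d/2}e^{-|z|^2}$, so that $K=(2\pi)^{d/2}\gamma*\gamma$. Let $\theta=d/(d+2)$, the second moment of $\mathcal U(B_1)$. Define $R(\lambda)$ by $|B_{R(\lambda)}|=(2\pi)^{d/2}/\lambda$, so that $R=R(2/\eta)$. Write $M_n=\|w_n\|^2$, and note that $t_{n+1}-t_n=(d+2)\eta\|u_n\|^2$.

By (3), (4) and symmetrization in $i,j$, any vectors $V_j$ with $\|V\|\le P$ satisfy
$$\mathbb E_j\,V_j\cdot(w_{n+1,j}-w_{n,j})=\frac\eta2\,\mathbb E_{ij}\,(V_i-V_j)\cdot(w_i-w_j)K_{ij}\operatorname{Re}(\bar c_ic_j)+\omega\varepsilon^2,\tag{9}$$
where the right side is evaluated at step $n$. Since $-\Delta K=(d-|w|^2)K$, we also have
$$\big\||x|\Phi c\big\|^2=\mathbb E_{ij}\,(d-|w_i-w_j|^2)K_{ij}\operatorname{Re}(\bar c_ic_j).\tag{10}$$

**Lemma B.1.** *For $n\le N$, we have $M_n\le\theta t_n+C$ and $R(\lambda_n)\le\sqrt{t_n}+C$.*

*Proof.* Taking $V=w$ in (9) and using (10) gives
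$$M_{n+1}-M_n=\eta\big(d\|u_n\|^2-\||x|u_n\|^2\big)+\omega\varepsilon^2 .$$
Summing proves the first bound.

For the second, write $r=R(\lambda_n)$. We may assume $r\ge1$, and we set $\sigma^2=1/r$. Let $v$ be $e_\xi$ times the density of $\mathcal N(0,\sigma^2I)$ with respect to $p$. Then $\langle v,\mathcal K_nv\rangle\le\lambda_n\|v\|^2$ reads
$$\int e^{-\sigma^2|w-\xi|^2}d\rho_n(w)\le\lambda_n\big(\sigma^2(2-\sigma^2)\big)^{-d/2}.$$
So $\rho_n*\mathcal N(0,I/(2\sigma^2))$ has density at most $(1-\sigma^2/2)^{-d/2}/|B_r|$. Among densities with a given upper bound, the uniform density on a centered ball has the least second moment. Hence $M_n+dr/2\ge\theta r^2(1-1/(2r))$, which gives $r\le\sqrt{M_n/\theta}+(d+3)/2$. ∎

Put $X_n=\||x|u_n\|^2/\|u_n\|^2$. A small value of $X_n$ means that the oscillation varies slowly in frequency.

**Lemma B.2** (entropy). *For $2n_0\le n\le\bar n$,*
$$\sum_{2n_0\le k<n}\frac{X_k^2}{X_k+d}\,(t_{k+1}-t_k)\le C\log(2+t_n).$$

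*Proof.* Let $H_n=-\int\tilde\rho_n\log\tilde\rho_n$. Since $\tilde\rho_0$ is bounded, $H_0\ge-C$, and Lemma A.2 gives $H_{2n_0}\ge-C$. Gaussians maximize entropy for a given second moment, so Lemmas A.3 and B.1 give $H_n\le C\log(2+t_n)$.

Fix $k\ge2n_0$ and drop this index. Put $\mathcal D=\lambda-\mathcal K\succeq0$. By (8) and Lemma A.3,
$$H_{k+1}-H_k=\int\log\det DT_k\,d\tilde\rho_k=-\frac\eta{2\lambda}\int\Delta|\hat u|^2\,d\rho+\omega\varepsilon^2 .$$
We have $\partial_l\hat u=-i\,\widehat{x_lu}$, and $\|\mathcal Du\|\le\omega\varepsilon$ by (7). Moreover, $u$ and its first two derivatives are bounded pointwise by $P\varepsilon$, because the frequencies lie in $B_P$. Therefore
$$-\frac12\int\Delta|\hat u|^2d\rho=\langle\mathcal Ku,|x|^2u\rangle-\sum_l\langle x_lu,\mathcal Kx_lu\rangle=E+\omega\varepsilon^2,\qquad E:=\sum_l\langle x_lu,\mathcal Dx_lu\rangle .$$

The adjoint of $\partial_l$ in $L^2(p)$ is $\partial_l^*=x_l-\partial_l$. Since $\widehat{\partial_l^*v}=-iw_l\hat v$, we have $\mathcal K\partial_l^*=-\partial_l\mathcal K$. This gives
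$$\mathcal D\,\partial_l^*u=\lambda x_lu-\partial_l\mathcal Du .$$
Pair this identity with $x_lu$ and with $\partial_l^*u$. After integration by parts, the last term contributes $\omega\varepsilon^2$. Since $\langle\partial_l^*u,x_lu\rangle=\frac12(\|x_lu\|^2+\|u\|^2)$, we obtain
$$\sum_l\langle x_lu,\mathcal D\partial_l^*u\rangle=\lambda\|u\|^2(X+\omega),\qquad\sum_l\langle\partial_l^*u,\mathcal D\partial_l^*u\rangle=\lambda\|u\|^2\Big(\frac{X+d}2+\omega\Big).$$
The Cauchy–Schwarz inequality for $\mathcal D$ now gives $E\ge\lambda\|u\|^2\big(2X^2/(X+d)-\omega\big)$. Hence
$$H_{k+1}-H_k\ge\frac2{d+2}\,\frac{X_k^2}{X_k+d}\,(t_{k+1}-t_k)-\omega\varepsilon^2,$$
and we sum over $k$. ∎

We use the following result of Brenier [18] and McCann [19]. Let $\varrho$ be a positive probability density with finite second moment. There is a convex function $\phi$ whose gradient sends $\varrho$ to $\mathcal U(B_1)$. The coupling $Z=\nabla\phi(Y)$ maximizes $\mathbb E\,Y\cdot Z$ among all couplings of these two laws. The Alexandrov Hessian satisfies $\det D^2\phi=|B_1|\varrho$ almost everywhere. By the arithmetic-geometric mean inequality, it follows that
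$$\Delta\phi\ge d\,(|B_1|\varrho)^{1/d}\quad\text{as distributions.}\tag{11}$$

**Lemma B.3** (transport). *For every $\delta\in(0,1)$ there is $\delta'=\delta'(\delta,d)>0$ with the following property. Let $\rho$ be the empirical measure of any points $w_j$. Let $\phi$ be as above for $\varrho=\gamma*\rho$, and let $V=\gamma*\nabla\phi$. Suppose that $c\ge0$, $\|c\|=1$, and that $u=\Phi c$ satisfies $\||x|u\|^2\le\delta'\|u\|^2$. Then*
$$\mathbb E_{ij}\,\big(V(w_i)-V(w_j)\big)\cdot(w_i-w_j)\,K_{ij}c_ic_j\ \ge\ (1-\delta)\frac{d\,\|u\|^2}{R(\|u\|^2)}.\tag{12}$$

*Proof.* Let $g=\mathbb E_j\,c_j\gamma(\cdot-w_j)$ and $\Lambda=\int g^2=(2\pi)^{-d/2}\|u\|^2$. By (10), $\int|\nabla g|^2\le\delta'\Lambda$. Let $\nu_\xi$ be the probability measure that gives $w_j-\xi$ a mass proportional to $c_j\gamma(\xi-w_j)$. The left side of (12) equals $(2\pi)^{d/2}\int g^2J$, where
$$J(\xi)=\iint\big(V(\xi+z)-V(\xi+z')\big)\cdot(z-z')\,d\nu_\xi(z)\,d\nu_\xi(z').$$
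We have $J\ge0$, because $V$ is the gradient of a smooth convex function.

*Step 1: a local bound.* Fix $L>0$ and put $\gamma_L=(\gamma-\pi^{-d/2}e^{-L^2})_+$. We claim that there is $\delta''>0$, depending only on $\delta,L,d$, such that
$$\int_{B_1}\Big|\frac{g(\xi+y)}{g(\xi)}-1\Big|^2dy\le\delta''\quad\Longrightarrow\quad J(\xi)\ge(1-\delta)\,\gamma_L*\operatorname{div}V(\xi).\tag{13}$$
Suppose not. Observe that $\int e^{2y\cdot z}d\nu_\xi(z)=e^{|y|^2}g(\xi+y)/g(\xi)$. We thus obtain measures $\nu_k$ for which these Laplace transforms converge to $e^{|y|^2}$ in $L^2(B_1)$. By convexity, the convergence is locally uniform. So $\nu_k\to\gamma$ weakly, and the means $z_k$ tend to $0$.

After scaling and subtracting affine functions, we also obtain smooth convex functions $\varphi_k\ge0$ with $\varphi_k(z_k)=0$ and $\int\gamma_L\Delta\varphi_k=1$, such that
$$1-\delta>2\int\nabla\varphi_k(z)\cdot(z-z_k)\,d\nu_k\ge2\int\varphi_k\,d\nu_k .$$
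Each open ball has $\nu_k$-mass bounded below for large $k$, so it contains points at which the $\varphi_k$ are uniformly bounded. By convexity, the $\varphi_k$ are locally uniformly bounded. A subsequence converges locally uniformly to a convex $\varphi\ge0$ with $\varphi(0)=0$.

If $\varphi$ is differentiable at $z$ and $y_k\to z$, then $\nabla\varphi_k(y_k)\to\nabla\varphi(z)$. The integrands above are nonnegative, so Skorokhod's representation and Fatou's lemma give
$$1-\delta\ge2\int z\cdot\nabla\varphi\;\gamma\ge-\int\nabla\gamma_L\cdot\nabla\varphi=\lim_k\int\gamma_L\Delta\varphi_k=1 .$$
This contradiction proves (13).

*Step 2: integration.* Let $\mathcal G$ be the set of $\xi$ that satisfy the hypothesis of (13). Then
$$\int_{\mathcal G^c}g^2\le|B_1|\,\frac{\delta'}{\delta''}\,\Lambda,\qquad\int|\nabla g^2|\le2\sqrt{\delta'}\,\Lambda .$$
Choosing first $L$ large and then $\delta'$ small, we can therefore ensure that
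$$h:=\min\big(g^2,\ \gamma*\gamma_L*(g^2\mathbf 1_{\mathcal G})\big)\quad\text{satisfies}\quad\int h\ge(1-\delta)\Lambda .$$
By (13), $\operatorname{div}V=\gamma*\Delta\phi$ and (11),
$$\int g^2J\ge(1-\delta)\,d\,|B_1|^{1/d}\int h\,\varrho^{1/d}.$$
The Cauchy–Schwarz inequality gives $g^2\le\varrho\cdot\mathbb E_j\,c_j^2\gamma(\cdot-w_j)$, so $\int h/\varrho\le1$. Hölder's inequality then gives $\int h\varrho^{1/d}\ge(\int h)^{1+1/d}$. Since $(|B_1|\Lambda)^{1/d}=1/R(\|u\|^2)$, this proves (12) with $(1-\delta)^3$ in place of $1-\delta$. Replacing $\delta$ by $\delta/3$ concludes the proof. ∎

## C Proof of Theorem 3.1

Fix $\delta<1/30$. It suffices to prove the claims with errors that tend to zero with $\delta$. Below, $o(1)$ refers to $\eta\to\infty$ with $\delta$ fixed. Since $t_{2n_0}\le1$, Lemma B.1 shows that $\bar n>2n_0$.

**Step 1: growth of the correlation with a ball.** Let $\mathcal C_n\ge0$ be the maximum of $\mathbb E\,Y\cdot Z$ over couplings of $Y\sim\gamma*\rho_n$ and $Z\sim\mathcal U(B_1)$. By Lemma B.1,
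$$\mathcal C_n\le\sqrt{\theta(M_n+d/2)}\le\theta\sqrt{t_n}+C.\tag{14}$$
Write $Y=w_{n,j}+Y'$, with $j$ uniform and $Y'\sim\gamma$ independent. Keep the optimal $Z=\nabla\phi(Y)$ and move the frequencies by one step. This gives a coupling at step $n+1$, so
$$\mathcal C_{n+1}-\mathcal C_n\ge\mathbb E_j\,V(w_{n,j})\cdot(w_{n+1,j}-w_{n,j}),$$
where $V$ is as in Lemma B.3 and $|V|\le1$.

Let $2n_0\le n<\bar n$. By (7),
$$\mathbb E_{ij}\,K_{ij}\big(|c_i||c_j|-\operatorname{Re}\bar c_ic_j\big)\le\lambda_n\varepsilon^2-\|u_n\|^2=\omega\varepsilon^2 .$$
Every term on the left is nonnegative, and $|w_j|\le P$. We may therefore replace $c$ by $|c|$ in $\|\Phi c\|^2$, in (9) and in (10), at a cost $\omega\varepsilon^2$. Monotonicity of $V$ then gives $\mathcal C_{n+1}-\mathcal C_n\ge-\omega\varepsilon^2$. If moreover $X_n\le\delta'/2$, Lemma B.3 gives
$$\mathcal C_{n+1}-\mathcal C_n\ge(1-\delta)\,\theta\,\frac{t_{n+1}-t_n}{2R(\lambda_n)}-\omega\varepsilon^2 .$$

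Before step $n_*$ we have $R(\lambda_n)\le\min(R,\sqrt{t_n}+C)$. By Lemma B.2, the steps with $X_k>\delta'/2$ contribute at most $C_\delta\log(2+t_n)$ to $t_n$. Hence, for all $n\le\bar n$,
$$\mathcal C_n\ge(1-\delta)\,\theta\int_0^{t_n}\frac{dt}{2\min(R,\sqrt t+C)}-C_\delta\log(2+t_n).\tag{15}$$

**Step 2: stability is reached at radius $R$.** Let $y_n=\sqrt{t_n}/R$. As long as $y_n\le2$, (14) and (15) give
$$y_n+o(1)\ \ge\ \frac{\mathcal C_n}{\theta R}\ \ge\ (1-\delta)\Big(y_n+\tfrac12(y_n-1)_+^2\Big)-o(1).\tag{16}$$
Thus $(y_n-1)_+^2\le6\delta$. The increments of $t_n$ are at most $P\varepsilon^2$, so by induction $y_n\le1+\sqrt{6\delta}<3/2$ for all $n\le\bar n$.

On the other hand, (7) gives $t_{n+1}-t_n\ge5\varepsilon^2$ for $n_0\le n<\bar n$. So $5\varepsilon^2(\bar n-n_0)\le9R^2/4$. This forces $\bar n<N$, that is, $n_*=\bar n<R^2m^{1-2\alpha}$.

By the definition of $n_*$, we have $R(\lambda_{n_*})\ge(1-o(1))R$. Lemma B.1 then gives $y_{n_*}\ge1-o(1)$. This proves claim 1.

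**Step 3: the shape.** By Lemma B.1 and (16),
$$W_2^2\big(\gamma*\rho_n,\mathcal U(B_{\sqrt{t_n}})\big)=M_n+\tfrac d2-2\sqrt{t_n}\,\mathcal C_n+\theta t_n\le5\delta R^2 .$$
Since $W_2^2(\rho_n,\gamma*\rho_n)\le d/2$, claim 2 follows.

**Step 4: flatness.** Let $\varrho=\gamma*\rho_{n_*}$. By Steps 2 and 3, $W_2^2(\varrho,\mathcal U(B_R))\le C\delta R^2$. In an optimal coupling, the displacement exceeds $\delta^{1/3}R$ with probability at most $C\delta^{1/3}$. Hence $\int_{B_R}\varrho\ge1-C\delta^{1/3}$.

Testing $G_{n_*}$ on the constant vector gives
$$\int\varrho^2\le(2\pi)^{-d/2}\lambda_{n_*}\le\frac{1+\beta/2}{|B_R|}.$$
Expanding the square, we obtain
$$\frac1{|B_R|}\int\big(|B_R|\varrho-\mathbf 1_{B_R}\big)^2\le\frac\beta2+C\delta^{1/3}.\tag{17}$$
Finally, $\kappa_{n_*}=\eta\pi^{d/2}\varrho=2^{1-d/2}|B_R|\varrho$, which proves claim 3. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

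A broadband target satisfies $\|\tilde f\|^2\le\iint K(k-k')\,d|\tau|(k)\,d|\tau|(k')\le C$, so Appendices A–C apply. Let $\Phi,G,\mathcal K,\rho$ refer to step $n_*$, and put $n_1=\lceil1/\zeta\rceil$.

**Step 1: the last phase is linear.** By induction, during the last $n_1$ steps we have $\eta\lambda_n\le3$ and $\|c_n\|\le2\varepsilon$, and $\Phi_n$ moves by at most $Pn_1\varepsilon^2$. The output therefore differs from that of the iteration with frozen frequencies by at most $Pn_1^2\varepsilon^3\sqrt m=\omega$. Up to $\omega$, the final error is
$$Q\big(\sqrt m\,\Phi c_{n_*}-\tilde f\big),\qquad Q:=\big(I-\tfrac\eta2\mathcal K\big)^{n_1}.$$
The spectral theorem gives $\|Q\|\le1$ and $\|Q\Phi\|\le Cn_1^{-1/2}=\omega$.

**Step 2: the oscillation dies out.** Let $\Pi_0$ be the spectral projection of $G$ onto $[0,1/\eta]$. During the $\ell$ steps before $n_*$, (3), (4) and (7) give
$$\|\Pi_0c_{n+1}\|\le(1+\beta/2)^{-1}\big(\|\Pi_0c_n\|+Pm^{-1/2}+P\ell\varepsilon^3\big).$$
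So $\sqrt m\,\|\Pi_0c_{n_*}\|\le P$. On the rest of the spectrum, $I-\frac\eta2G$ has norm at most $1/2$. Hence $\|Q\sqrt m\,\Phi c_{n_*}\|=\omega$.

**Step 3: approximation of the target.** For any vector $c^\circ$ we have $\|Q\tilde f\|\le\|\tilde f-\Phi c^\circ\|+\omega\|c^\circ\|$. Let $F$ be the convolution of $\tau$ with a smooth mollifier supported in $B_a$, where $a\le1$. Then $|F|+|\nabla F|\le C_aR^{-d/2}$. Take $c^\circ_j=|B_R|F(w_j)$, so that $\|c^\circ\|\le C_aP$. With $\sigma=|B_R|\rho$,
$$(2\pi)^{-d/4}\|\tilde f-\Phi c^\circ\|\le\|\gamma*(\tau-F)\|_{L^2(\mathbb R^d)}+\big\|\gamma*\big(F(\sigma-dw)\big)\big\|_{L^2(\mathbb R^d)}.$$
The first function is bounded by $CaR^{-d/2}e^{-\operatorname{dist}(\xi,B_R)}$, so its norm is at most $Ca$.

Since $\kappa_{n_*}\le\eta\lambda_{n_*}\le3$, the measure $\sigma$ has mass at most $C$ on each unit ball. The second function is therefore bounded by $C_aR^{-d/2}e^{-\operatorname{dist}(\xi,B_R)}$.

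Suppose that measures $\sigma_k$ with this local mass bound satisfy $\gamma*\sigma_k\to1$ in $L^2(B_1)$. Any vague limit $\sigma_\infty$ has $\gamma*\sigma_\infty=1$ on $B_1$, and hence everywhere by analyticity. Taking Fourier transforms shows that $\sigma_\infty$ is Lebesgue measure. Together with the Arzelà–Ascoli theorem, applied to the translates of $R^{d/2}F$, this yields $a'>0$, independent of $R$, such that
$$\int_{B_1(\xi)}|\gamma*\sigma-1|^2\le a'\quad\Longrightarrow\quad\big|\gamma*\big(F(\sigma-dw)\big)(\xi)\big|\le aR^{-d/2}.$$
By (17), the hypothesis holds outside an arbitrarily small fraction of $B_R$ once $\eta$ is large. The region outside $B_R$ contributes at most $C_a/R$ to the squared norm. So $\|Q\tilde f\|\le Ca$ for large $\eta$, and we choose $a$ small. ∎

### D.2 Proof of Proposition 4.2

For $|w|\le R/4$ we have $|\langle e_w,\tilde f\rangle|\le q:=CR^{d/2}e^{-R^2/32}$. As long as $|\Theta(t)-\Theta(0)|\le R/8$, all frequencies lie in $\overline{B_{R/4}}$, and
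$$\mathcal L(\Theta(0))-\mathcal L(\Theta(t))\le\langle f,\tilde f\rangle\le q\,|(a,b)|\le qR/8 .$$
Along a gradient flow, $|\Theta(t)-\Theta(0)|^2\le t\,\big(\mathcal L(\Theta(0))-\mathcal L(\Theta(t))\big)$. The distance $R/8$ therefore cannot be reached before time $R/(8q)$. For large $R$, this time exceeds $e^{R^2/40}$, and $qR/8\le e^{-R^2/40}$. ∎
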